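# The entropy cost of time-sharing in binary traitor tracing codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tardos code has a rate of order $1/t^2$ against $t$ colluders, for every $t$, provided that its time-sharing sequence is secret. We ask how much common secret any binary code needs for such a performance, under the marking assumption and with vanishing error probability. The secret is an arbitrary random variable, given which the codewords are independent and identically distributed. Only its entropy is counted, not the randomness drawn separately for each user. We prove a sum rule: if one code achieves the rates $R(t)$ for all $t\le c$ with $S$ secret bits per symbol, then $\sum_{t=2}^c tR(t)\le S+4\log\log c+8$, whatever the decoders. As a result, $\frac12\log c+O(\log\log c)$ secret bits per symbol are necessary and sufficient to keep the simple-decoder rates of the Tardos code for all $t\le c$. We also find, up to absolute constants, the secret needed to keep a fraction $\rho$ of these rates, down to exponentially small $\rho$. If only one collusion size matters, our bounds are within a logarithmic factor of each other.

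## I. Introduction

This article is about the secret on which a traitor tracing code relies. A distributor hides a different binary word of length $m$ in each of the $n$ copies of a content. Some users pool their copies and assemble a forgery, from which the distributor must identify one of them. Boneh and Shaw [2] showed that no deterministic binary code can do this. The colluders must be ignorant of something.

In the code of Tardos [3], the codewords share a hidden sequence of biases, called the time-sharing sequence. Most information-theoretic studies take this secret as free and optimize the rate $(\log n)/m$ [4], [5], [6], [9]. Against $c$ colluders, the Tardos distribution gives about $1/(2c^2\ln 2)$ bits per symbol.

Two observations of Furon and Pérez-Freire [1] are our starting point. First, when the time-sharing sequence is disclosed (their Class-D colluders), the best rate of the joint decoder falls to $1/(c2^{c-1})$. Second, the collusion size is not known in advance, so one wants a fixed code that is good for every size, as the Tardos code is. That code pays with a continuous secret, of infinite entropy. Is a large secret a peculiarity of this construction, or is it unavoidable?

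We have two aims. The first is a converse for all codes, including those with correlated symbols or with biases expanded from a short seed. Suppose that a code has $S$ secret bits per symbol and achieves the rate $R(t)$ against $t$ colluders for each $t\le c$, with vanishing error. Prop. 2 states that
$$\sum_{t=2}^{c} t\,R(t)\le S+4\log\log c+8 .$$
Thus all collusion sizes draw on the same budget of secrecy.

The second aim is to show that this budget is the right one. Let $S^*(c,\rho)$ be the least secret rate that keeps a fraction $\rho$ of the simple-decoder Tardos rate for every $t\le c$. Props. 3 and 4 give
$$S^*(c,\rho)=\frac{\rho}{2}\log c+O(\log\log c),\qquad S^*(c,\rho)=\Theta\!\left(\frac{\rho\,\log^2(c/L)}{L}\right),\quad L=\log\frac c\rho .$$
The second formula holds uniformly for $L\le ac$, where $a>0$ is an absolute constant. It connects the polynomial and exponential regimes found in [1].

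The closest earlier works are the following.

- Nuida, Hagiwara, Watanabe and Imai [7] store each bias in $\lceil\log\lceil c/2\rceil\rceil$ bits. They prove this optimal among i.i.d. biases satisfying an indistinguishability condition tied to the Tardos score. General keyed codes are studied in [8], [9]. We know of no earlier bound of the above kind for arbitrary codes and decoders.
- In differential privacy, the sample size needed to answer many queries is governed by the number of queries and the size of the data universe [11], [12]. Prop. 4 is similar in spirit, but concerns the entropy of a common secret under the marking assumption.
- Several tools are borrowed. Comparing an attack with one from which a colluder is removed goes back to [3]. Posterior sampling is a known privacy mechanism [13], and telescoping conditional informations is standard (see, e.g., [14]). Our codes use a covering argument in the manner of Wyner [15], Shtarkov's normalization [16], and an integration by parts as in [17].

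Sec. II sets up the model. Sec. III presents the attack and the sum rule, and Sec. IV determines the least secret. The longer proofs are in the appendices.

## II. Model

### A. Notation

We write $[m]=\{1,\dots,m\}$. The symbol $\log$ is the logarithm to base 2, and $\ln$ is the natural logarithm. User $j$ has the codeword $X_j\in\{0,1\}^m$, and $X_{\mathcal A}=(X_j)_{j\in\mathcal A}$. For a discrete variable $Z$, $\Pr(Z)$ is its probability mass function (pmf) evaluated at $Z$. The constants implied by $O$, $\Omega$ and $\Theta$ in the propositions are absolute.

### B. Binary codes with arbitrary time-sharing

A *code* of length $m$ consists of a secret random variable $K$ and, for each value $k$, a pmf $\mu_k$ on $\{0,1\}^m$. Given $K$, the codewords $X_1,X_2,\dots$ are i.i.d. with law $\mu_K$. The *secret rate* is $H(K)/m$, which is infinite if $K$ is not discrete.

In the Tardos code, $K=(P_1,\dots,P_m)$ has i.i.d. entries of density $f(p)=1/(\pi\sqrt{p(1-p)})$, and $\mu_K$ is the product of the Bernoulli laws with these biases. A constant $K$ corresponds to a disclosed time-sharing sequence. We impose no product structure on $K$ or on $\mu_K$.

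The randomness used to draw each $X_j$ from $\mu_K$ is not charged. This strengthens our lower bounds, but it should be kept in mind when reading the upper bounds.

### C. Collusion process

A collusion $\mathcal C$ knows the design of the code and of the decoder, and sees $X_{\mathcal C}$. It outputs $Y\in\{0,1\}^m$ by any randomized rule that obeys the *marking assumption*: at each index, $Y$ agrees with at least one colluder. The rule may have memory.

### D. Decoders and achievable rates

A decoder for $n$ users sees $K$, $X_1,\dots,X_n$ and $Y$, and names one user. Its error against $t$ colluders is the probability that this user is not in $\mathcal C$, maximized over all collusions of size at most $t$ and all attacks.

We call $(S;R(1),\dots,R(c))$ *achievable* if there is a sequence of codes, with $m\to\infty$, such that:

- $\limsup H(K)/m\le S$;
- for each $t\in[c]$ there are decoders for $n_t$ users, with $\liminf(\log n_t)/m\ge R(t)$, whose error against $t$ colluders tends to zero.

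The code is the same for all $t$, while the number of users and the decoder may vary. This is the sense in which one code has a rate for each collusion size in [1]. By a diagonal argument, the achievable set is closed.

Ordinary keyed codes are covered. Suppose a key $K$ determines $n$ codewords and the code resists $c$ colluders. Let $\mu_K$ be the law of the codeword with a uniformly random index, and serve $\lfloor n/m\rfloor$ users. The decoder can sample their indices given their codewords, and an innocent shares an index with a colluder with probability at most $c/m$. So the rate of the keyed code is achievable for all $t\le c$, with the same $H(K)$.

Our reference is the worst case rate of the Tardos code under simple decoding [1]:
$$R_T(t)=\min_{\theta}\int_0^1 I(X;Y\mid P=p)\,f(p)\,dp .$$
Here $X$ is one of $t$ i.i.d. Bernoulli($p$) bits, and $Y=1$ with probability $\theta_\sigma$ when $\sigma$ of them equal 1. The minimum is subject to $\theta_0=0$ and $\theta_t=1$.

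**Lemma 1.** *For all $t\ge1$,*
$$\frac1{4t^2}\le R_T(t)\le\frac3{2t^2}\qquad\text{and}\qquad R_T(t)\ge\frac{1-O(t^{-1/12})}{2t^2\ln2}.$$

The first two bounds are essentially in [6], as is the leading constant under a regularity assumption on the attack. We need the error term, so a proof is given in Appendix B.1.

## III. The attack

### A. Simulating new users

Fix $t\ge2$, an odd integer $r$ and $\gamma\in(0,1]$. The $t$ colluders proceed in two steps.

1. They draw $r$ words $F=(F_1,\dots,F_r)$ from the conditional law of the codewords of $r$ new users, given their own. Equivalently, they draw a secret from its posterior law and run the code generator with it.
2. At each index, let $b$ be the majority bit of $F$. They output $b$ with probability $0$, $\gamma$ or $1$, according to whether none, exactly one, or at least two of them hold $b$. Otherwise they output $1-b$. These choices are independent across indices.

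Since $t\ge2$, the marking assumption holds.

The idea is the following. The information $I(K;X_1,\dots,X_t)$ is concave in $t$ and bounded by $H(K)$. The trace that one colluder leaves on a simulated word, given the other colluders, is the drop in slope of this function at $t$. A bounded, nondecreasing, concave function cannot bend much at many scales.

This reasoning only controls the average colluder, whereas the decoder needs to catch just one. The proof uses Ramsey's theorem to find an event of non-vanishing probability on which all the colluders are equally well hidden.

**Proposition 1.** *Let $(S;R(1),\dots,R(c))$ be achievable, with $S<\infty$. There exist numbers $D_1,D_2,\dots\ge0$ with*
$$\sum_{s\ge1}sD_s\le S, \tag{1}$$
*and a random variable $Q\in[0,1]$, such that for all $2\le t\le c$, odd $r$, $\gamma\in(0,1]$ and $\alpha\in(0,\frac12]$,*
$$R(t)\le\sum_{s=t}^{t+r-1}D_s+2\alpha+\gamma\,v_0\log\frac1\alpha+v_1\log\frac1\gamma . \tag{2}$$
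*Here $v_w=v_w(t,r)$ is defined from $t+r$ bits that are i.i.d. Bernoulli($Q$) given $Q$. It is the probability that the majority of the last $r$ bits equals the first bit and equals exactly $w$ of the bits $2,\dots,t$.*

*Proof.* See Appendix A. ∎

The majority of $r$ Bernoulli($q$) bits is 1 with probability at most $(4q)^{r/2}$. Moreover,
$$(1-q)^{t-1}(4q)^{r/2}\le e^{-q(t-1)}(4q)^{r/2}\le\Big(\frac{2r}{e(t-1)}\Big)^{r/2}.$$
Applying this with $q=Q$ and $q=1-Q$, weighted by the probability of the first bit, gives
$$v_0(t,r)\le (r/t)^{r/2}\qquad\text{for }t\ge4. \tag{3}$$
Also, (1) implies
$$\sum_{t\ge1} t\sum_{s=t}^{t+r-1}D_s\le rS. \tag{4}$$

### B. The sum rule

**Proposition 2.** *If $(S;R(1),\dots,R(c))$ is achievable and $c\ge2$, then*
$$\sum_{t=2}^c tR(t)\le S+4\log\log c+8 \qquad\text{and}\qquad \sum_{t=2}^c tR(t)\le5S+O(1).$$

*Proof.* For $r=1$ we have
$$v_0=\mathbb E\big[Q^2(1-Q)^{t-1}+(1-Q)^2Q^{t-1}\big],\qquad v_1=(t-1)\,\mathbb E\big[Q^3(1-Q)^{t-2}+(1-Q)^3Q^{t-2}\big].$$
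Differentiating the geometric series gives $\sum_t tv_0\le2$ and $\sum_t tv_1\le4$.

Apply (2) with $r=1$, $\alpha=t^{-3}$ and $\gamma=1/\log c$. Multiply by $t$ and sum over $2\le t\le c$. The four terms contribute at most $S$, $2$, $6$ and $4\log\log c$ respectively.

For the second bound take $r=5$, $\gamma=1$ and $\alpha=t^{-3}$. Use (3) and (4), and note that $\sum_t t^{-3/2}\log t$ converges. ∎

## IV. The least secret

For $1\ge\rho(1)\ge\dots\ge\rho(c)\ge0$, let $S^*(c,\rho)$ be the least $S$ that is achievable together with $R(t)=\rho(t)R_T(t)$ for all $t\in[c]$. A number $\rho$ stands for a constant profile.

### A. Rates comparable to those of the Tardos code

The next lemma replaces part of a secret by a random entry of a public list. The decoders are not modified.

**Lemma 2.** *Consider a code whose secret is a pair $(K,K')$ of independent variables. For each $t\le s$, fix a decoder for at most $2^m$ users, with error $\varepsilon_t$ against $t$ colluders. Suppose there are a number $B$ and pmfs $\nu_1,\dots,\nu_s$ such that*
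$$\Pr[X_{[t]}=x\mid K=k]\le B\,\nu_t(x)\qquad\text{for all }k,\ x\text{ and }t\le s.$$
*Then $K$ can be replaced by a uniform choice from a list of $\lceil Bm^2\rceil$ values, so that each error is at most $2\varepsilon_t+O_s(1/m)$.*

*Proof.* Fix $t$, a collusion $\mathcal C$ of size at most $t$, its codewords $x$, and a forgery $y$ allowed by $x$. Put
$$\phi_{x,y}(k)=\Pr[X_{\mathcal C}=x\text{ and the decoder fails on input }y\mid K=k].$$
Then $0\le\phi_{x,y}\le B\nu_{|\mathcal C|}(x)$. The best attack of $\mathcal C$ causes the error $\sum_x\max_y\mathbb E\,\phi_{x,y}(K)$.

Draw $N=\lceil Bm^2\rceil$ independent copies $K_1,\dots,K_N$ of $K$. Any variable $\zeta\in[0,1]$ satisfies $\mathbb E e^\zeta\le e^{2\mathbb E\zeta}$. So, except with probability $e^{-u}$,
$$\frac1N\sum_{l=1}^N\phi_{x,y}(K_l)\le2\,\mathbb E\,\phi_{x,y}(K)+\frac{uB\,\nu_{|\mathcal C|}(x)}N .$$
There are $2^{O_s(m)}$ choices of $(t,\mathcal C,x,y)$. Hence, for some $u=O_s(m)$, one list satisfies all these inequalities. Maximize over $y$ and sum over $x$. ∎

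To find $B$, let $b_p$ be the pmf of $t$ i.i.d. Bernoulli($p$) bits. By Cauchy–Schwarz, $\sum_x|\partial_pb_p(x)|\le\sqrt{t/(p(1-p))}$. Therefore, for any interval $J\subseteq[0,1]$,
$$\sum_x\sup_{p\in J}b_p(x)\le1+\sqrt t\int_J\frac{dp}{\sqrt{p(1-p)}} . \tag{5}$$
Normalizing $\sup_{p\in J}b_p$ shows that each index whose bias lies in $J$ contributes at most this factor to $B$. For $J=[0,1]$ the factor is $1+\pi\sqrt t\le 8\sqrt t$.

We also need the coding theorem for the simple decoder [4], in the following form.

**Lemma 3.** *For every $c$ and $\delta>0$, the density $f$ can be replaced by a finitely supported law such that the resulting code achieves the rate $R_T(t)-\delta$ for all $t\le c$.*

*Proof.* See Appendix B.2. ∎

**Proposition 3.** *For $c\ge2$ and every nonincreasing profile $\rho$ with values in $[0,1]$,*
$$-4\log\log c-O(1)\ \le\ S^*(c,\rho)-\frac1{2\ln2}\sum_{t=1}^c\frac{\rho(t)}t\ \le\ 3\rho(1).$$
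*In particular, for constant $\rho$ and $c\ge4$, $S^*(c,\rho)=\frac\rho2\log c+O(\log\log c)$. For an infinite nonincreasing profile, $S^*(c,\rho)$ stays bounded as $c\to\infty$ if and only if $\sum_t\rho(t)/t<\infty$.*

*Proof.* The lower bound follows from Prop. 2 and Lemma 1, since $\sum_t t^{-13/12}$ converges.

For the upper bound, put $\rho(c+1)=0$. Take the code of Lemma 3 with length $\rho(1)m$ and pad it with zeros to length $m$. Cut the unpadded part into segments $s=1,\dots,c$ of lengths $m_s=(\rho(s)-\rho(s+1))m$, up to rounding.

The decoder for $t$ colluders reads only the segments $s\ge t$, whose total length is $\rho(t)m$. The other segments are independent of these, so they only supply the colluders with random coins. The rate $\rho(t)(R_T(t)-\delta)$ is thus achieved.

Now apply Lemma 2 for $s=1,\dots,c$ in turn. At step $s$, take for $K$ the biases of segment $s$, so that $B=(8\sqrt s)^{m_s}$ by (5). The decoders with $t\le s$ keep a vanishing error, and those with $t>s$ are unaffected. The final secret rate is asymptotically at most
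$$\sum_{s=1}^c\big(\rho(s)-\rho(s+1)\big)\Big(\tfrac12\log s+3\Big)=3\rho(1)+\frac12\sum_{t=2}^c\rho(t)\log\frac t{t-1}.$$
Use $\ln\frac t{t-1}\le\frac1t+\frac1{t(t-1)}$ and let $\delta\to0$.

The last statement follows from this upper bound, the second inequality of Prop. 2, and Lemma 1. ∎

Each doubling of the range of collusion sizes therefore costs the Tardos rates about half a secret bit per symbol. A bounded secret rate can support rates of order $1/(t\log t)^2$ over arbitrarily long ranges of $t$. It cannot support rates of order $1/(t^2\log t)$.

### B. Lower rates

For very small $\rho$, padding a Tardos code wastes the secret. A better code keeps its biases close to $1/2$, so that each user learns little about them. It then appends many public functions of the user's bits. The marking assumption on these extra symbols forces the colluders to reveal what they know.

**Lemma 4.** *There is an absolute constant $A\ge2$ with the following property. Let $c\ge4$, let $1\le r\le c/2$ be an integer, and let $\lambda\ge(c/r)^{Ar}$. Then the secret rate $2\log(c/r)/\lambda$ is achievable with $R(t)=r/(300\lambda t^2)$ for all $r\le t\le c$.*

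Collusions smaller than $r$ are handled by a crude form of the Class-D rate of [1].

**Lemma 5.** *The code with i.i.d. uniform bits, which has no secret, achieves $R(t)=4^{-t}/(2t^3)$ for all $t$.*

These lemmas are proved in Appendices B.3 and B.4. Both constructions exist for all large lengths.

**Proposition 4.** *There is an absolute constant $a>0$ such that the following holds. Let $c\ge2$, $0<\rho\le1$ and $L=\log(c/\rho)$. If $L\le ac$, then*
$$S^*(c,\rho)=\Theta\!\left(\frac{\rho\,\log^2(c/L)}{L}\right).$$
*If $\rho\le4^{-c}/(3c)$, then $S^*(c,\rho)=0$.*

*Proof.* The last claim follows from Lemmas 1 and 5. For the first, put $\ell=\log(c/L)$. Then $\log(1/a)\le\ell\le\log c\le L$, so $\ell$, $L$ and $c$ are all large when $a$ is small.

*Lower bound.* Let $r$ be the least odd integer with $r\ge32L/\ell$. Then $r\le34L/\ell\le L$. For $\sqrt{cL}\le t\le c$, inequality (3) gives $v_0\le2^{-\ell r/4}\le2^{-8L}$.

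Take $\gamma=1$ and $\alpha=2^{-8L}$ in (2). The last three terms sum to at most $(2+8L)2^{-8L}\le2^{-4L}\le\rho/(8c^2)$. Hence
$$R(t)\le\sum_{s=t}^{t+r-1}D_s+\frac\rho{8c^2}\qquad\text{for }\sqrt{cL}\le t\le c. \tag{6}$$
Since $R(t)\ge\rho/(4t^2)$, inequality (4) yields
$$rS\ge\frac\rho8\sum_{\sqrt{cL}\le t\le c}\frac1t\ge\frac{\rho\ell}{32}.$$
So $S=\Omega(\rho\ell^2/L)$.

*Upper bound.* If $L<8A\ell$, Prop. 3 gives $S^*=O(\rho\log c)=O(\rho L)=O(\rho\ell^2/L)$.

Otherwise let $r=\lfloor L/(8A\ell)\rfloor$ and $\lambda=r/(900\rho)$. Then $L/(16A\ell)\le r\le c/2$. For small $a$,
$$\log(c/r)\le\ell+\log(16A\ell)\le2\ell,\qquad \log c=\ell+\log L\le L/2 .$$
The first inequality gives $(c/r)^{Ar}\le2^{L/4}$, and the second gives $\rho\le2^{-L/2}$. Therefore $\lambda\ge(c/r)^{Ar}$ and $\rho\le4^{-r}/(6r)$.

Use the code of Lemma 4 on one half of the indices and that of Lemma 5 on the other half. The first half gives the rate $r/(600\lambda t^2)$ for $t\ge r$. The second gives $4^{-t}/(4t^3)$ for $t<r$. Both are at least $3\rho/(2t^2)\ge\rho R_T(t)$. The secret rate is $\log(c/r)/\lambda=O(\rho\ell^2/L)$. ∎

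Table I shows the main regimes. Its last column is the size of the secret per bit of user identity when there are $c$ colluders.

**Table I.** Order of the least secret as $c\to\infty$, with $x$ fixed.

| Fraction $\rho$ of the Tardos rates | $S^*$ | $H(K)/\log n_c$ |
|---|---|---|
| $c^{-x}$, $x\ge0$ | $\rho\log c$ | $c^2\log c$ |
| $2^{-c^x}$, $0<x<1$ | $\rho\,c^{-x}\log^2c$ | $c^{2-x}\log^2c$ |
| $2^{-xc}$, $0<x<a$ | $\rho/c$ | $c$ |

### C. A single collusion size

Requiring the rate only at $t=c$ saves at most a logarithmic factor.

**Proposition 5.** *Let $c\ge2$, $0<\rho\le1$ and $L=\log(c/\rho)\le ac$. Achieving the rate $\rho R_T(c)$ against $c$ colluders requires $S=\Omega\big(\rho\log(c/L)/L\big)$.*

*Proof.* The same decoders achieve $R(t)=\rho R_T(c)\ge\rho/(4c^2)$ for all $t\le c$. Multiply (6) by $t$ and sum over $c/2\le t\le c$. By (4), $rS=\Omega(\rho)$, where $r\le 34L/\log(c/L)$. ∎

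In this range, the key of any keyed code must grow linearly with $m$. This contrasts with arbitrarily varying channels, where $O(\log m)$ shared random bits attain the random-code capacity [10].

## V. Conclusion

We have measured how much secret time-sharing binary traitor tracing needs when one code must serve all collusion sizes up to $c$.

The bad news is that the secret cannot be designed away. Keeping the Tardos rates costs about $\frac12\log c$ bits per symbol, whatever the structure of the code and the decoder. The good news is that this amount suffices, and that the best exchange between rate and secrecy is known up to constants, down to exponentially small rates.

The results have limits. They concern vanishing error and computationally unbounded colluders, and the lists of Lemma 2 are not explicit. The range $c2^{-ac}>\rho>4^{-c}/(3c)$ is not covered. The main open question is whether a code tuned to a single collusion size can really save the logarithmic factor that separates Prop. 5 from Prop. 4.

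## Appendix A. Proof of the proposition about the attack

### A.1. A symmetric limit

Take a sequence of codes achieving $(S;R(1),\dots,R(c))$. For each code, draw $K$ and infinitely many codewords. For finite $\mathcal A\subset\mathbb N$, define
$$\kappa_m=-\frac1m\log\Pr(K),\qquad G_m(\mathcal A)=\frac1m\log\frac{\prod_{j\in\mathcal A}\mu_K(X_j)}{\Pr(X_{\mathcal A})}.$$
Let $\tau_m$ be the empirical distribution of the $m$ columns $(X_1(i),X_2(i),\dots)$. It lies in the compact metrizable space of probability measures on $\{0,1\}^{\mathbb N}$. We call $\Phi_m=(\kappa_m,G_m,\tau_m)$ the *state*, and give the space of states the product topology.

We have $G_m(\emptyset)=0$, $G_m\le\kappa_m$, $\kappa_m\ge0$ and $\limsup\mathbb E\kappa_m\le S$. For distinct $j,k\notin\mathcal A$,
$$G_m(\mathcal A\cup j)-G_m(\mathcal A)=\frac1m\log\frac{\mu_K(X_j)}{\Pr(X_j\mid X_{\mathcal A})},$$
$$G_m(\mathcal A\cup j)+G_m(\mathcal A\cup k)-G_m(\mathcal A)-G_m(\mathcal A\cup\{j,k\})=\frac1m\log\frac{\Pr(X_j\mid X_{\mathcal A},X_k)}{\Pr(X_j\mid X_{\mathcal A})}.$$
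In each ratio the numerator is a true conditional law of $X_j$, so the inverse ratio has mean at most 1. By Markov's inequality, each expression is below $-\delta$ with probability at most $2^{-\delta m}$.

The laws of $\Phi_m$ are therefore tight. Pass to a subsequence that converges in law to $\Phi=(\kappa,G,\tau)$. On the support of $\Phi$, the set function $G$ is nondecreasing, submodular, zero at $\emptyset$ and bounded by $\kappa$.

Let $\mathcal S$ be the part of this support where $\kappa\le S$. It is compact, and it is nonempty because $\mathbb E\kappa\le S$. An increasing injection $\mathbb N\to\mathbb N$ acts continuously on states, by keeping the corresponding users and renumbering them. This action preserves the law of $\Phi$, so it maps $\mathcal S$ into $\mathcal S$.

We claim that some $\Phi^*\in\mathcal S$ is fixed by all these maps. Take any point of $\mathcal S$ and an integer $N$. Colour each $N$-subset of $\mathbb N$ by the values of $G$ on its subsets and by the marginal of $\tau$ on it. In doing so, index its elements by rank and round all numbers down to multiples of $1/N$. There are finitely many colours, so Ramsey's theorem gives an infinite monochromatic set.

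Restricting to that set gives a point of $\mathcal S$ whose coordinates involving only the users in $[N]$ move by at most $1/N$ under any increasing injection. Any limit point as $N\to\infty$ is the required $\Phi^*$.

At $\Phi^*$, the value $G(\mathcal A)$ depends only on $|\mathcal A|$, so we write it $G(|\mathcal A|)$. The increments $h_s=G(s+1)-G(s)$ are nonnegative and nonincreasing. Put $D_s=h_{s-1}-h_s\ge0$. Then
$$\sum_{s=1}^NsD_s=G(N)-Nh_N\le S,$$
which proves (1).

At $\Phi^*$, the measure $\tau$ is the law of an infinite binary sequence whose subsequences all have the same law. By the theorem of de Finetti and Ryll-Nardzewski [18, Thm. 1.1], such a sequence is i.i.d. Bernoulli($Q$) given some random variable $Q$. This defines $Q$.

Finally, $\Phi^*$ lies in the support of $\Phi$. By the portmanteau theorem, along our subsequence,
$$\liminf\Pr[\Phi_m\in\mathcal U]>0\qquad\text{for every open }\mathcal U\ni\Phi^* . \tag{7}$$

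### A.2. Removing one colluder

Fix $t,r,\gamma,\alpha$ and $\eta>0$. Let $\Lambda$ be the right-hand side of (2). Run the attack of Sec. III-A with $\mathcal C=[t]$. The pair $(X_{\mathcal C},F)$ has the law of $X_{[t+r]}$. To compute probabilities of events in $(X_{\mathcal C},F,Y)$, we may therefore take $F=X_{\mathcal F}$ with $\mathcal F=\{t+1,\dots,t+r\}$.

Fix $j\in\mathcal C$ and put $\mathcal C'=\mathcal C\setminus j$. For the first step of the attack,
$$\frac1m\log\frac{\Pr(F\mid X_{\mathcal C})}{\Pr(F\mid X_{\mathcal C'})}=G_m(\mathcal C)-G_m(\mathcal C')-G_m(\mathcal C\cup\mathcal F)+G_m(\mathcal C'\cup\mathcal F). \tag{8}$$
This is a continuous function of the state. At $\Phi^*$ it equals $h_{t-1}-h_{t+r-1}=\sum_{s=t}^{t+r-1}D_s$.

Let $W(y\mid x_{\mathcal C},F)$ be the channel of the second step. Define a comparison channel $W'(y\mid x_{\mathcal C'},F)$. At each index it outputs the majority bit $b$ with probability $\alpha$, $\gamma$ or $1$, according to whether none, one, or at least two members of $\mathcal C'$ hold $b$. It need not obey the marking assumption.

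Suppose that $w$ members of $\mathcal C'$ hold $b$ at a given index. The relative entropy of $W$ with respect to $W'$ at that index is as follows.

| | $w=0$ | $w=1$ | $w\ge2$ |
|---|---|---|---|
| $j$ does not hold $b$ | $\log\frac1{1-\alpha}\le2\alpha$ | $0$ | $0$ |
| $j$ holds $b$ | at most $\gamma\log\frac1\alpha+2\alpha$ | $\log\frac1\gamma$ | $0$ |

Given $(X_{\mathcal C},F)$, the variable $\frac1m\log(W/W')$, evaluated at $Y$, is an average of $m$ independent bounded terms. Its mean is at most
$$2\alpha+\gamma\,\hat v_0\log\frac1\alpha+\hat v_1\log\frac1\gamma . \tag{9}$$
Here $\hat v_w$ is the fraction of indices at which $j$ and exactly $w$ other colluders hold $b$. It is a continuous function of $\tau_m$, and it equals $v_w$ at $\Phi^*$.

Choose a neighbourhood $\mathcal U$ of $\Phi^*$ on which the sum of (8) and (9) is below $\Lambda+\eta$ for every $j\in\mathcal C$. Let $\mathcal E$ be the event that, for every $j\in\mathcal C$,
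$$\Pr(F\mid X_{\mathcal C})\,W(Y\mid X_{\mathcal C},F)\le2^{m(\Lambda+2\eta)}\Pr(F\mid X_{\mathcal C\setminus j})\,W'(Y\mid X_{\mathcal C\setminus j},F). \tag{10}$$
By (7) and Chebyshev's inequality, $\liminf\Pr[\mathcal E]>0$. This probability is the same for every collusion of size $t$.

### A.3. The decoder fails

Suppose that $R(t)>\Lambda+2\eta$. Draw the collusion $(U_1,\dots,U_t)$ uniformly among the ordered $t$-tuples of distinct users in $[n_t]$.

For $j\in[t]$, consider a second experiment. In it, $F$ and $Y$ are generated from the colluders other than $U_j$, using the two laws on the right of (10). Given $K$, the codebook, those other colluders and $Y$, the user $U_j$ is then uniform among $n_t-t+1$ candidates. So the decoder names $U_j$ with probability at most $1/(n_t-t+1)$.

Returning to the true experiment by means of (10), we get
$$\Pr[\mathcal E\text{ and a colluder is named}]\le\frac{t\,2^{m(\Lambda+2\eta)}}{n_t-t+1}\longrightarrow0 .$$
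The error averaged over collusions is thus at least $\Pr[\mathcal E]-o(1)$, which does not vanish. This contradicts achievability. Hence $R(t)\le\Lambda+2\eta$ for every $\eta>0$, which is (2). ∎

## Appendix B. Proofs of the lemmas about the codes

### B.1. Proof of Lemma 1

We work in nats. Fix an attack $\theta$. Put $g(p)=\Pr[Y=1\mid P=p]$ and $\Delta=g'/t$. Let $I(p)=I(X;Y\mid P=p)$ and $\bar I=\int I f$.

Given $X=1$ and $X=0$, the probability of $Y=1$ is $g+(1-p)\Delta$ and $g-p\Delta$ respectively [1, Prop. 1]. We use throughout that $g(0)=0$, $g(1)=1$ and $1/(fp(1-p))=\pi^2f$.

Pinsker's inequality gives $I(p)\ge2p(1-p)\Delta^2$. By Cauchy–Schwarz,
$$1=\Big(\int g'\Big)^2\le\pi^2\int fp(1-p)g'^2 .$$
So $\bar I\ge2/(\pi^2t^2)$. For $\theta_\sigma=\sigma/t$ we have $g=p$, and the $\chi^2$ bound on relative entropy gives $I(p)\le1/t^2$. Converting to bits proves the first two inequalities.

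The relative entropy between Bernoulli($u$) and Bernoulli($g$) satisfies
$$\int_g^u\frac{u-z}{z(1-z)}\,dz\ge\frac{(u-g)^2}{2\big(g(1-g)+|u-g|\big)} .$$
Hence
$$I(p)\ge\frac{p(1-p)\Delta^2}{2\big(g(1-g)+|\Delta|\big)}.$$
For $\eta>0$,
$$\int_0^1\frac{|g'|\,dp}{\sqrt{g(1-g)+\eta}}\ge\int_0^1\frac{du}{\sqrt{u(1-u)+\eta}}=\pi-2\arctan(2\sqrt\eta)\ge\pi-4\sqrt\eta .$$
By Cauchy–Schwarz, the square of the left-hand side is at most
$$2t^2\bar I\cdot\pi^2\int f\,\frac{g(1-g)+|\Delta|}{g(1-g)+\eta}\le2\pi^2t^2\bar I\,\Big(1+\frac1\eta\int|\Delta|f\Big).$$

Now $|\Delta|\le1$, and $|\Delta|\le(tp(1-p))^{-1/2}$ by the bound preceding (5). So $|\Delta|\le(tp(1-p))^{-1/4}$ and $\int|\Delta|f=O(t^{-1/4})$. Taking $\eta=t^{-1/6}$ gives $2t^2\bar I\ge1-O(t^{-1/12})$. ∎

### B.2. Proof of Lemma 3

The mutual information is continuous in $(p,\theta)$ on a compact set. A fine quantization $\tilde f$ of $f$ therefore has worst case rates $\tilde R(t)\ge R_T(t)-\delta/2$ for all $t\le c$.

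The decoder names the user whose codeword has the largest empirical mutual information with $Y$, conditional on the biases. By the method of types, an innocent's score exceeds $u$ with probability at most $2^{-mu+o(m)}$.

Given $X_{\mathcal C}$ and $Y$, the biases are independent, and the law of each depends only on its own column of $X_{\mathcal C}$. By the law of large numbers, the joint type of the biases, $X_{\mathcal C}$ and $Y$ is within $o(1)$, in probability, of $\tilde f(p)\,b_p(x)\,V(y\mid x)$. Here $V$ is the conditional type of $Y$ given $X_{\mathcal C}$, and it obeys the marking assumption.

If $|\mathcal C|<t$, add ignored inputs to $V$. They carry no information about the output. Mutual information is convex in $V$. So its average over the $t$ inputs is at least its value for the symmetrized channel, which is at least $\tilde R(t)$.

Some colluder thus has a score of at least $\tilde R(t)-o(1)$. A union bound over the innocents ends the proof. ∎

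### B.3. Proof of Lemma 4

Put $\beta=1/(2\sqrt r)$ and $\delta=\beta/64$, and let $d\to\infty$ with $c$ and $r$ fixed. The secret $\xi$ is uniform on $[-\beta,\beta]^d$. User $j$ has an inner word $Z_j\in\{-1,1\}^d$ whose entries are independent with means $\xi_i$.

The codeword of user $j$ consists of $Z_j$, written in bits, followed by $\varphi_1(Z_j),\dots,\varphi_M(Z_j)$. It is padded with zeros to length $\lambda d$. The $\varphi_l$ are public Boolean functions with the following property.

> **Separation.** Let $\mathcal V,\mathcal V'\subseteq\{-1,1\}^d$ be nonempty sets of at most $c$ points whose convex hulls are at Euclidean distance at least $2\delta\sqrt d$. Then some $\varphi_l$ equals 1 on $\mathcal V$ and 0 on $\mathcal V'$.

*Choice of the functions.* Write $\tilde z=(z/\sqrt d,1)$, so that $\|\tilde z\|^2=2$. For a pair as above, there is a vector $u$ with $\|u\|^2\le2$ such that $\langle u,\tilde z\rangle\ge\delta$ on $\mathcal V$ and $\langle u,\tilde z\rangle\le-\delta$ on $\mathcal V'$.

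Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^{d+1}$, and set $\varphi(z)=1$ if and only if $\langle\Gamma,\tilde z\rangle>0$. For any $s>0$, this function separates the pair whenever $\Gamma\in su+\mathcal K$, where
$$\mathcal K=\{x:\ |\langle x,\tilde z\rangle|<s\delta\text{ for all }z\in\mathcal V\cup\mathcal V'\}.$$
Since $\mathcal K$ is symmetric, Jensen's inequality gives $\Pr[\Gamma\in su+\mathcal K]\ge e^{-s^2}\Pr[\Gamma\in\mathcal K]$.

Šidák's inequality [19] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\Pr[\Gamma\in\mathcal K]\ge(1-e^{-s^2\delta^2/4})^{2c}$.

Take $s^2=4\delta^{-2}\ln(c/r)=2^{16}r\ln(c/r)$. The pair is then separated with probability at least
$$(r/c)^{2^{16}r}(1-r/c)^{2c}\ge(r/c)^{A_0r},\qquad A_0=2^{16}+6 .$$
There are at most $2^{2cd}$ pairs. Hence $M=\lceil2cd\,(c/r)^{A_0r}\rceil$ independent functions separate all of them with positive probability. Since $c\le(c/r)^r$ and $c/r\ge2$, we have $d+M\le\lambda d$ for $A=A_0+3$.

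*The decoder.* Given $y$, the decoder picks a nonempty set $\mathcal V'$ of at most $c$ inner words from whose codewords $y$ could have been forged. This choice depends on $y$ alone.

It then takes a $2\delta\sqrt d$-net of the convex hull of $\mathcal V'$. Rounding the convex weights gives such a net of size independent of $d$. Let $\mathcal L(y)\subseteq\{-1,1\}^d$ be the list of the sign vectors of the net points. For $w\in\mathcal L(y)$, define
$$T_1(j,w)=\sum_iw_i\big(Z_j(i)-\xi_i\big),\qquad T_2(j,w)=\sum_iw_i\,\omega(\xi_i)\big(Z_j(i)-\xi_i\big),$$
where $\omega(x)=(1-x^2/\beta^2)/(1-x^2)\in[0,1]$. The decoder names the user with the largest of all these scores.

Fix $r\le t\le c$ and put $T=d\sqrt r/(12t)$. By Hoeffding's inequality, a given innocent reaches $T$ with probability at most $2|\mathcal L|\exp(-dr/(288t^2))$. With $2^{dr/(300t^2)}$ users, the probability that any innocent reaches $T$ tends to zero.

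*Some colluder reaches $T$.* Let $\mathcal V$ be the set of the colluders' inner words. Both $\mathcal V$ and $\mathcal V'$ allow the forgery $Y$, so no $\varphi_l$ separates them. Hence there are a point $\bar z$ in the convex hull of $\mathcal V$ and a net point $v$ with $\|v-\bar z\|_1\le4\delta d=\beta d/16$.

Choose them as functions of $(\mathcal V,Y)$, and put $w=\operatorname{sign}v$. Then
$$\langle w,\bar z\rangle\ge\|\bar z\|_1-\frac{\beta d}8\ge\min_{j\in\mathcal C}\langle\operatorname{sign}\xi,Z_j\rangle-\frac{\beta d}8=\frac{3\beta d}8-o(d),$$
in probability, by the law of large numbers. So with probability tending to one, some colluder $j$ has $\langle w,Z_j\rangle\ge\beta d/3$. If $\langle w,\xi\rangle\le\beta d/6$, then $T_1(j,w)\ge\beta d/6\ge T$, since $t\ge r$.

For the other case, let $\psi_i(x)=\prod_{j\in\mathcal C}\frac{1+xZ_j(i)}2$ be the likelihood of the $i$-th inner column. Define
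$$E_i(x)=\omega(x)\sum_{j\in\mathcal C}\big(Z_j(i)-x\big)-\frac{2x}{\beta^2}.$$
Then
$$\psi_i(x)E_i(x)=\frac d{dx}\big[(1-x^2/\beta^2)\,\psi_i(x)\big],$$
which integrates to zero over $[-\beta,\beta]$.

Given $Z_{\mathcal C}$ and $Y$, the vector $w$ is fixed, and the variables $E_i(\xi_i)$ are therefore independent, bounded and centred. So $\sum_iw_iE_i(\xi_i)=o(d)$ in probability. That is,
$$\sum_{j\in\mathcal C}T_2(j,w)=\frac{2\langle w,\xi\rangle}{\beta^2}+o(d).$$
If $\langle w,\xi\rangle>\beta d/6$, the right-hand side exceeds $\frac23d\sqrt r-o(d)$. Then some colluder has $T_2(j,w)\ge T$.

*The secret.* The biases $(1+\xi_i)/2$ lie in an interval over which the integral in (5) equals $2\arcsin\beta\le2/\sqrt r$. So Lemma 2 applies, with a constant $K'$ and
$$B=\big(1+2\sqrt{c/r}\big)^d\le(c/r)^{2d}.$$
The secret rate becomes at most $2\log(c/r)/\lambda+o(1)$. ∎

### B.4. Proof of Lemma 5

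For a set $\mathcal A$ of users, let $N(\mathcal A)$ be the number of indices at which $Y$ differs from every member of $\mathcal A$. Then $N(\emptyset)=m$, and $N(\mathcal C)=0$ by the marking assumption.

The decoder finds a set $\mathcal A$ of size at most $t$ that minimizes
$$2^{|\mathcal A|}N(\mathcal A)+\frac{|\mathcal A|\,m}{2t},$$
and names any member. The minimizer is nonempty, because $\mathcal C$ has value at most $m/2$.

By minimality, each $j\in\mathcal A$ satisfies
$$N(\mathcal A)\le\tfrac12N(\mathcal A\setminus j)-\frac m{t\,2^{t+1}} .$$
Fix a pair $(\mathcal A,j)$ with $j\in\mathcal A$ innocent. Given $Y$ and the other codewords, $N(\mathcal A)$ is binomial with parameters $N(\mathcal A\setminus j)$ and $\frac12$. By Hoeffding's inequality, the last display has probability at most $\exp(-m/(2t^24^t))$.

There are at most $n^t$ such pairs. The error therefore vanishes for $n=\lfloor2^{m/(2t^34^t)}\rfloor$. ∎
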